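# An Attouch-type theorem without convexity for coercive Lipschitz vector valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider functions from a separable reflexive space $X$ into a Banach space $Y$ ordered by a closed normal cone $C$ with nonempty interior. They are weakly lower semicontinuous and, uniformly along the sequence, superlinear and Lipschitz on bounded sets, with relatively compact images of bounded sets. Let $\dim Y=\infty$ or $\dim X<\dim Y$. Without any convexity, we prove that $\Gamma_C$-convergence for the weak topology is equivalent to the stability of the efficient solutions under all linear perturbations of finite rank, together with a normalization of the optimal values. It is also equivalent to the convergence of all the perturbed upper images. For every other pair of dimensions both equivalences fail. For $C$-convex functions they hold in all dimensions, and we also characterize Mosco-type convergence.

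**Keywords** Vector optimization · Variational convergence · Stability of efficient points · Attouch theorem

**Mathematics Subject Classification** 49J45 · 49K40 · 90C29

## 1 Introduction

Oppezzi and Rossi introduced in [12] the $\Gamma_C$-convergence of functions with values in a space ordered by a cone $C$. In [13] they introduced its Mosco-type variant, the $M_C$-convergence, for infinite dimensional domains and value spaces. Like [9, 10], these papers give sufficient conditions for the convergence of minima. They leave open the converse question: does the stability of the efficient solutions force the convergence of the functions?

For convex scalar functions the answer is classical, provided stability is tested on all linear perturbations $f-u$. Mosco convergence is equivalent to that of the conjugates, which record the optimal values [11]. Up to a normalization, it is also equivalent to the graph convergence of the subdifferentials, which record the solutions; this is Attouch's theorem [1]. A version in terms of slopes is given in [5].

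Both results fail without convexity, since raising $f$ where it lies strictly above its closed convex envelope changes neither values nor solutions. With local subdifferentials, Attouch's theorem has been extended to primal lower nice functions [14, 8]. It does not extend in that form to Lipschitz functions, many of which share the same Clarke subdifferential [3].

Here we show that this obstruction disappears when the value space is infinite dimensional, or has larger dimension than the domain. We work with the coercive Lipschitz functions of Definition 2.3 and assume no convexity. Theorem 3.7 shows that the efficient sets of the linear perturbations $f-T$ determine $f$ up to a constant. Theorem 3.8, the main result, shows that their stability and a normalization are together equivalent to $\Gamma_C$-convergence for the weak topology. By Theorem 3.9 the condition on the dimensions is necessary. In particular, on an infinite dimensional domain these results need infinitely many criteria. We are not aware of earlier converse theorems of this kind.

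The efficient points of $f-T$ define the vector subgradients, and its minimal values the vector conjugates, of [15, 16]. The fact that supporting cones can replace supporting hyperplanes in nonconvex duality is known; see [2, 7]. Our final integration step is a one-sided relative of the determination of functions by global slopes [17].

Two difficulties remain. The solution sets carry no values, and the limit of a sequence of vector functions is in general set valued. We overcome them by means of perturbations with two large parameters. These confine domination to a half-line, on which it is decided by a single scalarization.

For $C$-convex functions in the same class no condition on the dimensions is needed (Theorem 3.11), and we obtain an Attouch theorem for $M_C$-convergence (Theorem 3.12).

As in [13], the cone has nonempty interior. Moreover we treat only unconstrained problems, under uniform Lipschitz and compactness assumptions. Example 3.10 shows that neither of these two assumptions can be removed from the main theorem.

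## 2 Preliminaries and definitions

Throughout, $X\ne\{0\}$ is a separable reflexive real Banach space. The real Banach space $Y\neq\{0\}$ is ordered by a closed convex pointed normal cone $C$ with $\operatorname{int}C\ne\emptyset$. We write $y\le y'$ if $y'-y\in C$, and $y\ll y'$ if $y'-y\in\operatorname{int}C$. We fix $e\in\operatorname{int}C$ and put

$$K=\{\lambda\in Y^*:\ \lambda\ge0\text{ on }C,\ \lambda(e)=1\}.$$

This set is convex and weak\* compact. We have $y\in C$ iff $\lambda(y)\ge0$ for all $\lambda\in K$, and $y\in\operatorname{int}C$ iff $\lambda(y)>0$ for all $\lambda\in K$. By normality $\|y\|=\max_{\lambda\in K}|\lambda(y)|$ is an equivalent norm, which we use.

We denote by $\mathcal L$ the space of continuous linear operators $X\to Y$ of finite rank, and by $u\otimes y$ the operator $x\mapsto u(x)y$. The closed ball $U_r\subset X$ of radius $r$ about the origin carries the weak topology, so it is compact and metrizable.

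**Definition 2.1** Let $g:X\to Y$. We write $x\in\operatorname{Eff}(g)$ if $g(z)\le g(x)$ implies $g(z)=g(x)$. We write $x\in\operatorname{WEff}(g)$ if there is no $z$ with $g(z)\ll g(x)$. The *upper image* of $g$ is $g(X)+C$.

**Definition 2.2** (see [13], Definitions 2.7–2.9) We say that $f_n$ $\Gamma_C$-*converges* to $f$, for the weak topology, if:

1. for every $x$ there are $x_n\rightharpoonup x$ with $f_n(x_n)\to f(x)$;
2. if $x_n\rightharpoonup x$ and $\varepsilon\in\operatorname{int}C$, then $f(x)-\varepsilon\le f_n(x_n)$ for large $n$.

If the sequence in 1 can be taken strongly convergent, we say that $f_n$ $M_C$-*converges* to $f$. By $K\text{-}\lim$ we denote the Kuratowski limit of sets in the norm topology of $Y$.

**Definition 2.3** A family $\mathcal F$ of functions $X\to Y$ is *admissible* if:

- **(A1)** $\lambda\circ g$ is weakly sequentially lower semicontinuous for all $g\in\mathcal F$, $\lambda\in K$;
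- **(A2)** $g(x)\ge\theta(\|x\|)e$ for all $g\in\mathcal F$, $x\in X$, where $\theta(t)/t\to+\infty$ as $t\to+\infty$;
- **(A3)** for every $r$, the functions in $\mathcal F$ have a common Lipschitz constant $L_r$ on $U_r$ with respect to the norms;
- **(A4)** for every $r$, the closure $Q_r$ of $\{g(x):g\in\mathcal F,\ x\in U_r\}$ is compact.

*Remark 2.4* If $\dim Y<\infty$, (A4) just means uniform boundedness on balls. An infinite dimensional model is $X=W_0^{1,p}(\Omega;\mathbb R^m)$, with $\Omega$ bounded and $1<p<\infty$, $Y=C[0,1]$ and

$$g(x)(s)=\int_\Omega w(s,\omega,\nabla x)\,d\omega .$$

Here the integrands are quasiconvex, satisfy uniform two-sided $p$-growth and $p$-Lipschitz bounds, and $w/(1+|\xi|^p)$ is equicontinuous in $s$.

**Definition 2.5** For $f_n,f:X\to Y$ we consider the following conditions.

- **(U)** For every $T\in\mathcal L$ and every sequence $x_n\in\operatorname{Eff}(f_n-T)$, the weak cluster points of $(x_n)$ belong to $\operatorname{WEff}(f-T)$.
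- **(L)** For every $T\in\mathcal L$ and $x\in\operatorname{Eff}(f-T)$ there are $x_n\in\operatorname{Eff}(f_n-T)$ such that $(f-T)(z)=(f-T)(x)$ for each weak cluster point $z$ of $(x_n)$.
- **(N)** $\inf_X\lambda\circ f_n\to\inf_X\lambda\circ f$ for every $\lambda\in K$.

Conditions (U) and (L) express upper and lower stability, and involve $f_n$ only through its solution sets. Condition (N) is a normalization, since adding constants to the $f_n$ changes no solution.

From now on all functions belong to an admissible family $\mathcal F$.

**Lemma 2.6** *Let $T\in\mathcal L$. The sets $\operatorname{WEff}(g-T)$, $g\in\mathcal F$, are uniformly bounded. For every $g\in\mathcal F$ and $x\in X$ there is $z\in\operatorname{Eff}(g-T)$ with $(g-T)(z)\le(g-T)(x)$.*

*Proof* By (A2) and (A4), $g(0)\ll(g-T)(x)$ for large $\|x\|$, uniformly in $g$. By (A1) and (A2) the sets $\{z:(g-T)(z)\le y\}$ are weakly compact. Hence Zorn's lemma gives the second assertion. □

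The next construction adapts the usual compactness argument for $\Gamma$-convergence [4].

**Definition 2.7** A sequence $(g_n)$ in $\mathcal F$ is *regular* if, for every $r\in\mathbb N$, the graphs of $g_n|_{U_r}$ converge in the Hausdorff distance of $U_r\times Q_r$ to a compact set $A_r$. Its *profile* is $A=\bigcup_rA_r$. We put

$$\varphi^A_\lambda(x)=\inf\{\lambda(y):(x,y)\in A\},\qquad V_T(A)=\{y-Tx:(x,y)\in A\}+C .$$

A pair $(x,y)\in A$ is *$T$-minimal* if no $(p,q)\in A$ satisfies $q-Tp\ll y-Tx$.

Since $U_r\times Q_r$ is compact and metrizable, a diagonal argument shows that every sequence has a regular subsequence. A constant sequence $g_n=g$ is regular, and we call its profile the profile of $g$. It contains the graph of $g$, and by (A1) all its pairs satisfy $y\ge g(x)$. Hence in this case $\varphi^A_\lambda=\lambda\circ g$.

**Lemma 2.8** *Let $A$ be the profile of a regular sequence $(g_n)$.*

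1. *$(x,y)\in A$ iff there are $x_n\rightharpoonup x$ with $g_n(x_n)\to y$. It suffices that this holds along a subsequence.*
2. *For $\rho,\alpha\ge0$ there is $r$, depending only on $\rho,\alpha,\mathcal F$, such that $(x,y)\in A_r$ whenever $(x,y)\in A$ and $\mu(y)\le\rho+\alpha\|x\|$ for some $\mu\in K$.*
3. *For $x\in U_r$ there is $y$ with $(x,y)\in A_r$. If $(x,y)\in A_r$ and $\|w\|\le1$, there is $(x+w,y')\in A$ with $\|y'-y\|\le L_{r+1}\|w\|$.*
4. *For $\lambda\in K$ the infimum defining $\varphi^A_\lambda$ is attained. This function is weakly sequentially lower semicontinuous, Lipschitz on bounded sets and superlinear. For $u\in X^*$ we have $\min(\lambda\circ g_n-u)\to\min(\varphi^A_\lambda-u)$, and weak cluster points of minimizers are minimizers.*
5. *If $x_n\in\operatorname{WEff}(g_n-T)$, every cluster point of $(x_n,g_n(x_n))$ is $T$-minimal in $A$.*
6. *$V_T(A)=K\text{-}\lim\,((g_n-T)(X)+C)$.*

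*Proof* Assertion 1 holds because weakly convergent sequences are bounded.

For 2, take $x_n$ as in 1. Since $\|x\|\le\liminf\|x_n\|$, for large $n$ we have $\theta(\|x_n\|)\le\rho+1+\alpha(\|x_n\|+1)$. This bounds $\|x_n\|$ as required.

For 3, take cluster points of $g_n(x)$ and of $g_n(x_n+w)$ respectively, where $x_n\in U_r$, $x_n\rightharpoonup x$ and $g_n(x_n)\to y$.

In 4, attainment, semicontinuity and superlinearity follow from 2 and the compactness of $A_r$. The Lipschitz property follows from 2 and 3. The minimizers of $\lambda\circ g_n-u$ are bounded by (A2) and (A4). Their cluster pairs lie in $A$, and each pair of $A$ is a limit as in 1. This gives the remaining claims.

For 5, a pair $(p,q)$ violating minimality would, by 1, give $p_n$ with $(g_n-T)(p_n)\ll(g_n-T)(x_n)$ for some $n$.

In 6, $V_T(A)$ is contained in the lower limit by 1. If $y_n\ge(g_n-T)(x_n)$ and $y_n\to y$ along a subsequence, then $(x_n)$ is bounded by (A2). A cluster point of $(x_n,g_n(x_n))$ shows that $y\in V_T(A)$. □

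**Lemma 2.9** *The sequence $f_n$ $\Gamma_C$-converges to $f$ iff the profile $A$ of every regular subsequence satisfies $\varphi^A_\lambda=\lambda\circ f$ for all $\lambda\in K$. In this case each such $A$ contains the graph of $f$, and $y\ge f(x)$ for all $(x,y)\in A$.*

*Proof* If $f_n$ $\Gamma_C$-converges to $f$, the last assertion follows from Definition 2.2, and it implies $\varphi^A_\lambda=\lambda\circ f$.

Conversely, these equalities give $y\ge f(x)$ on $A$. If condition 2 of Definition 2.2 failed along a subsequence, we could assume that subsequence regular and $f_n(x_n)$ convergent, and obtain a contradiction.

Now fix $x$ and take $r$ from Lemma 2.8(2), with $\rho=\|f(x)\|$ and $\alpha=0$. The set $D=\{y-f(x):(x,y)\in A_r\}$ is a compact subset of $C$, and each $\lambda\in K$ vanishes at some point of $D$. If $0\notin D$, compactness gives $\lambda_1,\dots,\lambda_l\in K$ whose average is positive on $D$, which is impossible. So $(x,f(x))\in A_r$, with $r$ independent of the subsequence. Therefore the distance from $(x,f(x))$ to the graph of $f_n|_{U_r}$ tends to zero, which is condition 1. □

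## 3 Characterization of Γ-convergence by efficient points and stability in the convex case

The perturbations we need are built from finite dimensional subspaces $Z\subset Y$ with $Z\cap C=\{0\}$. We call such subspaces *transversal* and put $K_Z=\{\mu\in K:\mu|_Z=0\}$.

**Lemma 3.1**

1. *If $Z$ is transversal, then $K_Z\ne\emptyset$ and the common kernel of its elements is $Z$. If $\mu(y)>0$ for all $\mu\in K_Z$, then $y+\zeta\in\operatorname{int}C$ for some $\zeta\in Z$.*
2. *Let $\lambda\in K$, $Q\subset Y$ be compact, $\varepsilon>0$, and $m<\dim Y$ be an integer. There is a transversal $Z$ with $\dim Z\ge m$ such that $|\mu(y)-\lambda(y)|\le\varepsilon$ for all $\mu\in K_Z$, $y\in Q$.*

*Proof* 1. Since $Z$ is finite dimensional and $Z\cap C=\{0\}$, the cone $C+Z$ is closed and the largest subspace contained in it is $Z$. By separation,

$$C+Z=\{y:\mu(y)\ge0\ \ \forall\mu\in K_Z\}.$$

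So the common kernel is $Z$, and $K_Z\neq\emptyset$ because $e\notin Z$. In the last assertion, $y-\delta e\in C+Z$ for some $\delta>0$ by compactness of $K_Z$.

2. Choose a finite dimensional subspace $Y_1\ni e$, of dimension at least $m+1$, such that each $y\in Q$ is within $\varepsilon/4$ of some $y_1\in Y_1$. The pointed cone $C\cap Y_1$ admits a strictly positive functional $\nu_0\in Y_1^*$ with $\nu_0(e)=1$. For small $\delta>0$, the functional $\nu=(1-\delta)\lambda|_{Y_1}+\delta\nu_0$ differs from $\lambda$ by at most $\varepsilon/2$ at all these points $y_1$. The subspace $Z=\ker\nu$ is transversal, and every $\mu\in K_Z$ agrees with $\nu$ on $Y_1$. The estimate follows. □

**Definition 3.2** A functional $\lambda\in K$ is *accessible* if, for every compact $Q\subset Y$, every $\varepsilon>0$ and every integer $0\le m<\dim X$, there are a transversal $Z$ and $c\in Y$ such that

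$$m\le\dim Z<\dim X,\qquad \min_{\mu\in K_Z}\mu(c)=0<\max_{\mu\in K_Z}\mu(c),$$

and $|\mu(y)-\lambda(y)|\le\varepsilon$ whenever $y\in Q$, $\mu\in K_Z$ and $\mu(c)=0$.

**Lemma 3.3** *If $X$ and $Y$ are infinite dimensional, every $\lambda\in K$ is accessible. If $\dim X=d<\infty$ and $d<\dim Y$, the accessible functionals separate the points of $Y$.*

*Proof* By Lemma 3.1(1), $K_Z$ has at least two points when $Z$ has codimension at least two.

In the first case take $Z$ from Lemma 3.1(2) and choose $y_0\in Y$ that is not constant on $K_Z$. Put

$$c=y_0-\Big(\min_{\mu\in K_Z}\mu(y_0)\Big)e. \tag{1}$$

In the second case let $y\neq0$. By Lemma 3.1(2) there is a transversal subspace of dimension at least $d$. It contains a subspace $Z$ of dimension $d-1$ with $y\notin Z$. By Lemma 3.1(1) and the Krein–Milman theorem, some extreme point $\lambda$ of $K_Z$ has $\lambda(y)\neq0$. We show that $\lambda$ is accessible.

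Given $Q$ and $\varepsilon$, the set $\{\mu\in K_Z:\max_Q|\mu-\lambda|<\varepsilon\}$ contains a relative weak\* neighborhood $W\ne K_Z$ of $\lambda$. By Choquet's lemma [6], the open slices containing an extreme point of a compact convex set form a neighborhood base at that point. Hence

$$\lambda\in\{\mu\in K_Z:\mu(y_0)<\beta\}\subset W$$

for some $y_0\in Y$ and $\beta\in\mathbb R$. Then the vector $c$ in (1) has the required properties. □

The information contained in (U) and (L) will be used in the following form.

**Definition 3.4** For two profiles we write $A\preceq A'$ if, for all $T\in\mathcal L$ and $(x,y)\in A$, there are $z\in X$ and $a,b\in Y$ such that

$$(z,a)\in A,\qquad a-y\le T(z-x),\qquad (z,b)\text{ is }T\text{-minimal in }A'.$$

For $\varphi:X\to\mathbb R$ and $v\ne0$ we consider the one-sided global slope

$$D\varphi(x;v)=\inf_{t>0}\frac{\varphi(x+tv)-\varphi(x)}{t}.$$

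It is finite if $\varphi$ is superlinear and Lipschitz on bounded sets. The next lemma is the main step.

**Lemma 3.5** *Let $A\preceq A'$, let $\lambda$ be accessible, and put $\varphi=\varphi^A_\lambda$, $\psi=\varphi^{A'}_\lambda$. Then $D\varphi(x;v)\le D\psi(x;v)$ for all $x$ and all $v\ne0$.*

*Proof* Fix $s<D\varphi(x;v)$ and $(x,y)\in A$ with $\lambda(y)=\varphi(x)$. For $t>0$ choose $(x+tv,q_t)\in A'$ with $\lambda(q_t)=\psi(x+tv)$. Take $v^*\in X^*$ with $v^*(v)=1$. Take also linearly independent functionals $x_i^*$, $1\le i<\dim X$, whose common kernel is $\mathbb Rv$.

*Step 1: a uniform bound.* Suppose that $\mu\circ T=sv^*$ for some $\mu\in K$, and let $z,a,b$ be as in Definition 3.4. Then $\mu(a)\le\|y\|+sv^*(z-x)$. By Lemma 2.8(2), $(z,a)\in A_r$ with $r$ independent of $T$.

By Lemma 2.8(3) there is $(z,q)\in A'_r$. Since $q\ll b$ is excluded, $\mu'(b)\le\|q\|$ for some $\mu'\in K$. After enlarging $r$, again independently of $T$, we thus have

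$$(z,a)\in A_r,\qquad(z,b)\in A'_r. \tag{2}$$

*Step 2: the perturbation.* Fix $j\in\mathbb N$. By Lemma 2.8(2) the points $q_t$, $0<t\le j$, lie in a compact set. Let $Q$ be a compact set containing $Q_r-y$ and all the sets $q_t-Q_r$, $0<t\le j$.

Take $Z$ and $c$ from Definition 3.2, with $\varepsilon=1/j$ and $m=\min\{j,\dim X-1\}$. For a basis $\zeta_1,\dots,\zeta_l$ of $Z$ put $S=\sum_{i\le l}x_i^*\otimes\zeta_i$. Then $Sv=0$ and $S(\ker v^*)=Z$. For $M,N\in\mathbb N$ consider

$$T=v^*\otimes(se+Mc)+NS.$$

Choose $\mu_0\in K_Z$ with $\mu_0(c)=0$. Since $\mu_0\circ T=sv^*$, the triples $(z,a,b)$ associated with these operators satisfy (2).

*Step 3: $N\to\infty$.* Fix $M$. Along a subsequence the triples $(z_N,a_N,b_N)$ converge to a triple $(z,a,b)$ satisfying (2). The convergence is weak in the first entry and strong in the others. Put $\tau=v^*(z-x)$.

Dividing $a_N-y\le T(z_N-x)$ by $N$ gives $S(z-x)\in C\cap Z$, so $S(z-x)=0$. Applying the elements of $K_Z$ to the same inequality gives

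$$\mu(a-y)\le\tau\,(s+M\mu(c))\qquad\forall\mu\in K_Z. \tag{3}$$

We claim that for every $t>0$ there is $\mu\in K_Z$ with

$$\mu(q_t-b)\ge(t-\tau)(s+M\mu(c)). \tag{4}$$

Otherwise Lemma 3.1(1) gives $\zeta\in Z$ such that

$$h:=(t-\tau)(se+Mc)-(q_t-b)+\zeta\in\operatorname{int}C.$$

Since $S(z_N-x)\to0$, there are $w_N\in\ker v^*$ with $\|w_N\|\to0$ and $Sw_N=S(z_N-x)+\zeta/N$. The points $p_N=x+tv+w_N$ satisfy $NS(p_N-z_N)=\zeta$. By Lemma 2.8(3) there are $(p_N,q^N)\in A'$ with $q^N\to q_t$. It follows that

$$T(p_N-z_N)-(q^N-b_N)\to h.$$

For large $N$ this contradicts the $T$-minimality of $(z_N,b_N)$. So (4) holds.

*Step 4: $M\to\infty$.* Denote the triples of Step 3 by $(z_M,a_M,b_M)$. Pass to a subsequence converging to $(z,a,b)$, and put again $\tau=v^*(z-x)$. Then (2) holds and $S(z-x)=0$.

Using (3) with a functional such that $\mu(c)>0$, we get $\tau\ge0$. Using it with $\mu_0$, we get $\mu_0(a-y)\le s\tau$.

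Let $t>\tau$ and let $\mu_M$ be given by (4). The left side of (4) is bounded and $\mu_M(c)\ge0$, so $\mu_M(c)\to0$. A weak\* cluster point $\mu\in K_Z$ of $(\mu_M)$ therefore satisfies $\mu(c)=0$ and $\mu(q_t-b)\ge s(t-\tau)$.

By the choice of $Z$ and $c$, we may replace $\mu_0$ and $\mu$ by $\lambda$ with an error of at most $1/j$. Hence

$$\varphi(z)\le\varphi(x)+s\tau+\frac1j,\qquad \psi(x+tv)\ge\psi(z)+s(t-\tau)-\frac1j\quad(\tau<t\le j). \tag{5}$$

*Step 5: $j\to\infty$.* The points $z=z_j$ of Step 4 lie in $U_r$ and satisfy $x_i^*(z_j-x)=0$ for $i\le\min\{j,\dim X-1\}$. So a subsequence converges weakly to $x+\tau v$, where $\tau=\lim v^*(z_j-x)\ge0$.

By lower semicontinuity, the first inequality in (5) gives $\varphi(x+\tau v)\le\varphi(x)+s\tau$. Since $s<D\varphi(x;v)$, this forces $\tau=0$. The second inequality then gives $\psi(x+tv)\ge\psi(x)+st$ for all $t>0$. Thus $D\psi(x;v)\ge s$, and the lemma follows. □

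**Lemma 3.6** *Let $\varphi,\psi:X\to\mathbb R$ be superlinear and Lipschitz on bounded sets. If $D\varphi=D\psi$, then $\varphi-\psi$ is constant.*

*Proof* By restricting to lines we may assume $X=\mathbb R$. Let $b$ minimize $\varphi(t)-st$. This means that $D\varphi(b;1)\ge s$ and $D\varphi(b;-1)\ge-s$, so $b$ also minimizes $\psi(t)-st$.

Let $a<b<t$. For either function, the slope of the chord over $[a,b]$ is at most $s$, and that over $[b,t]$ is at least $s$. Hence the infima defining $D\varphi(a;1)$ and $D\psi(a;1)$ can be restricted to chords ending in $(a,b]$.

Put $h=\varphi-\psi$ and let $\varepsilon>0$. For every $a<b$ there is then $t\in(a,b]$ with

$$\varphi(t)-\varphi(a)\le(D\varphi(a;1)+\varepsilon)(t-a)\le\psi(t)-\psi(a)+\varepsilon(t-a),$$

that is, $h(t)-\varepsilon t\le h(a)-\varepsilon a$. The largest $t\in[a,b]$ satisfying this inequality must be $b$, since otherwise we could repeat the argument starting from $t$.

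Letting $\varepsilon\to0$ gives $h(b)\le h(a)$, and symmetry gives equality. Finally $b\to+\infty$ as $s\to+\infty$, so $h$ is constant. □

In the next two theorems we assume

$$\dim Y=\infty\quad\text{or}\quad\dim X<\dim Y. \tag{D}$$

**Theorem 3.7** *Assume (D) and let $\{f,g\}$ be admissible. If*

$$\operatorname{Eff}(f-T)\subset\operatorname{WEff}(g-T)\quad\text{and}\quad\operatorname{Eff}(g-T)\subset\operatorname{WEff}(f-T)$$

*for all $T\in\mathcal L$, then $f-g$ is constant.*

*Proof* Let $A,A'$ be the profiles of $f,g$. Given $T$ and $(x,y)\in A$, Lemma 2.6 gives $z\in\operatorname{Eff}(f-T)$ with $f(z)-Tz\le f(x)-Tx\le y-Tx$. By hypothesis $(z,g(z))$ is $T$-minimal in $A'$. So $A\preceq A'$, and by symmetry $A'\preceq A$.

By Lemmas 3.5 and 3.6, $\lambda\circ(f-g)$ is constant for every accessible $\lambda$. These functionals separate points by Lemma 3.3. □

**Theorem 3.8** *Assume (D) and let $\{f,f_1,f_2,\dots\}$ be admissible. The following assertions are equivalent:*

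- **(a)** *$f_n$ $\Gamma_C$-converges to $f$ for the weak topology;*
- **(b)** *$(f-T)(X)+C=K\text{-}\lim\,((f_n-T)(X)+C)$ for every $T\in\mathcal L$;*
- **(c)** *conditions (U), (L) and (N) hold.*

*The implications (a) ⇒ (b) and (a) ⇒ (c) do not require (D).*

*Proof* We denote by $A$ the profile of an arbitrary regular subsequence of $(f_n)$, and by $A'$ the profile of $f$.

*(a) ⇒ (b), (c).* By Lemma 2.9, $V_T(A)=(f-T)(X)+C$ and $\varphi^A_\lambda=\lambda\circ f$. Since every subsequence has a regular subsequence, Lemma 2.8(6) gives (b) and Lemma 2.8(4) gives (N).

Let $x$ be a cluster point as in (U). Along a suitable regular subsequence, Lemma 2.8(5) gives a $T$-minimal pair $(x,y)\in A$. Since $y\ge f(x)$ and $A$ contains the graph of $f$, we get $x\in\operatorname{WEff}(f-T)$.

For (L), let $x\in\operatorname{Eff}(f-T)$ and take $p_n\rightharpoonup x$ with $f_n(p_n)\to f(x)$. By Lemma 2.6 there are $x_n\in\operatorname{Eff}(f_n-T)$ with $(f_n-T)(x_n)\le(f_n-T)(p_n)$. Every weak cluster point $z$ of $(x_n)$ satisfies $(f-T)(z)\le(f-T)(x)$. Equality holds because $x$ is efficient.

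*(c) ⇒ (a).* We first prove that $A\preceq A'$. Given $T$ and $(x,y)\in A$, take $p_n\rightharpoonup x$ with $f_n(p_n)\to y$ along the regular subsequence. Choose $z_n\in\operatorname{Eff}(f_n-T)$ with $(f_n-T)(z_n)\le(f_n-T)(p_n)$. By Lemma 2.6 and (A4), $(z_n,f_n(z_n))$ has a cluster point $(z,a)\in A$, and $a-y\le T(z-x)$. By (U), the pair $(z,f(z))$ is $T$-minimal in $A'$.

Next we prove that $A'\preceq A$. Given $T$ and $(x,y)\in A'$, choose $x'\in\operatorname{Eff}(f-T)$ with $(f-T)(x')\le y-Tx$. Let $(z_n)$ be the sequence given by (L) for $x'$. Let $(z,b)$ be a cluster point of $(z_n,f_n(z_n))$ along the regular subsequence. Then $(z,f(z))\in A'$ and $f(z)-y\le T(z-x)$. Moreover $(z,b)$ is $T$-minimal in $A$ by Lemma 2.8(5).

By Lemmas 3.5 and 3.6, $\varphi^A_\lambda-\lambda\circ f$ is constant for every accessible $\lambda$. By (N) and Lemma 2.8(4), the constant is zero.

If $\dim X=\infty$, every $\lambda\in K$ is accessible. If $\dim X<\infty$, (A3) shows that $A$ is the graph of a function $g$, and $g=f$ because the accessible functionals separate points. In both cases $\varphi^A_\lambda=\lambda\circ f$ for all $\lambda\in K$, and Lemma 2.9 gives (a).

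*(b) ⇒ (a).* By Lemma 2.8(6), $V_T(A)=V_T(A')$ for all $T$. Fix $\lambda\in K$ and $(x,y)\in A$. Take $r$ from Lemma 2.8(2), with $\rho=\|y\|$ and $\alpha=0$. Let $(x_i^*)$ be a finite or infinite linearly independent sequence in $X^*$ which separates points.

For $j\in\mathbb N$ apply Lemma 3.1(2) with $Q=Q_r-y$, $\varepsilon=1/j$ and $m=\min\{j,\dim X\}$; here $m<\dim Y$ by (D). Put $S=\sum_{i\le m}x_i^*\otimes\zeta_i$, with linearly independent $\zeta_i\in Z$.

For $T=NS$ there is $(z_N,b_N)\in A'$ with $b_N-y\le NS(z_N-x)$. Thus $\mu(b_N)\le\mu(y)$ for $\mu\in K_Z$, so that $(z_N,b_N)\in A'_r$. A cluster point $(z^j,b^j)$ as $N\to\infty$ satisfies

$$S(z^j-x)\in C\cap Z=\{0\},\qquad\lambda(b^j)\le\lambda(y)+1/j.$$

Hence $z^j\rightharpoonup x$, and $\varphi^{A'}_\lambda(x)\le\lambda(y)$ by lower semicontinuity. We have proved $\varphi^{A'}_\lambda\le\varphi^A_\lambda$. Exchanging $A$ and $A'$ gives equality, and Lemma 2.9 applies. □

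We now show that (D) is the exact condition, whatever the cone.

**Theorem 3.9** *Suppose that (D) fails. Then there is an admissible pair $\{f,g\}$, with $f-g$ not constant, such that for every $T\in\mathcal L$ the functions $f-T$ and $g-T$ have the same efficient points, weakly efficient points and upper image. The sequence $f_n=g$ satisfies (b) and (c), but not (a).*

*Proof* We have $k=\dim Y<\infty$ and $X=\mathbb R^k\oplus X_1$ for a closed subspace $X_1$. Let $h(\xi)=(|\xi|^2-1)^2$. Let $\tilde h=2h$ on $\{|\xi|<1\}$ and $\tilde h=h$ elsewhere. Put

$$f(\xi,x')=(h(\xi)+\|x'\|^2)e,\qquad g(\xi,x')=(\tilde h(\xi)+\|x'\|^2)e.$$

This pair is admissible.

The restriction of any $T$ to $\mathbb R^k$ either has a nontrivial kernel or is onto $Y$. So $Tw\in C$ for some nonzero $w\in\mathbb R^k$. If $|\xi|<1$, choose $t>0$ with $|\xi+tw|=1$. For both $f-T$ and $g-T$, the value at $(\xi+tw,x')$ is $\ll$ the value at $(\xi,x')$.

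Thus the three sets in the statement depend only on the restrictions to $\{|\xi|\ge1\}$, where $f=g$. The constant sequence $f$ satisfies (a), hence (b) and (c). Therefore the constant sequence $g$ satisfies (b) and (c) as well. By Lemma 2.9 it does not $\Gamma_C$-converge to $f$. □

*Example 3.10* Neither (A3) nor (A4) can be omitted in (c) ⇒ (a). On $X=\mathbb R$ put

$$f(x)=(|x|-1)_+^2\,e,\qquad f_n(x)=f(x)+(1-|x|)_+\,y_n(x).$$

We consider two cases, both with the pointwise order and $e\equiv1$.

- $Y=\mathbb R^3$ and $y_n(x)=\gamma(nx)$. Here $\gamma$ is a continuous periodic path in the triangle spanned by the unit vectors, passing through its three vertices. Only (A3) fails.
- $Y=C[0,1]$ and $y_n\ge0$ is independent of $x$, has norm one and is supported in $[0,1/n]$. Only (A4) fails.

In both cases (D) and (N) hold, while condition 1 of Definition 2.2 fails at $x=0$. We identify $T$ with a vector of $Y$. Note that $f_n\ge f$, with equality for $|x|\ge1$.

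Let $x\notin\operatorname{WEff}(f-T)$, so that $(f-T)(z)\ll(f-T)(x)$ for some $z$. We can take $|z|\ge1$. Indeed, if $|x|>1$, convexity allows us to move $z$ towards $x$. If $|x|\le1$ and $|z|<1$, we can move $z$ away from $x$ to an endpoint of $[-1,1]$. Then $(f_n-T)(z)\ll(f_n-T)(x')$ for all $n$ and all $x'$ near $x$. This proves (U).

Let $x\in\operatorname{Eff}(f-T)$. If $|x|\ge1$ take $x_n=x$, and if $|x|<1$ and $T=0$ take $x_n=1$. In the remaining case $T$ has a positive and a negative coordinate. These coordinates and points $x_n\to x$ can be chosen so that $y_n(x_n)$ vanishes at both of them for large $n$. Any move from $x_n$ then increases one of these two coordinates of $f_n-T$, so $x_n$ is efficient. This proves (L).

We turn to the convex case. Recall that $g$ is $C$-*convex* iff $\lambda\circ g$ is convex for every $\lambda\in K$.

**Theorem 3.11** *Let $\{f,f_1,f_2,\dots\}$ be an admissible family of $C$-convex functions. Then (a), (b) and (c) are equivalent in all dimensions, and (L) may be omitted from (c).*

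*Proof* Let $A$ be the profile of a regular subsequence and $\lambda\in K$. Put $\varphi=\varphi^A_\lambda$ and $\psi=\lambda\circ f$. By Lemma 2.9 it suffices to prove $\varphi=\psi$. Taking convex combinations of the sequences in Lemma 2.8(1), we see that $\varphi$ is convex. So it suffices to prove that the Fenchel conjugates $\varphi^*$ and $\psi^*$ coincide. They are finite and continuous by superlinearity.

If (b) holds, we minimize $\lambda$ over $V_T(A)=(f-T)(X)+C$ with $T=u\otimes e$. This gives $\varphi^*(u)=\psi^*(u)$.

Assume now (U) and (N). By Mazur's theorem [6], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. Hence, for a dense set of $u\in X^*$, the function $\varphi-u$ has a unique minimizer $x$. We claim that $x$ also minimizes $\psi-u$.

Otherwise there is $z$ such that $y=f(z)-f(x)$ satisfies $\lambda(y)<u(z-x)$. Choose $w^*\in X^*$ with $w^*(z-x)=1$ and put

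$$T=u\otimes e+w^*\otimes(y-\lambda(y)e).$$

Then $\lambda\circ T=u$ and $y\ll T(z-x)$, so $x\notin\operatorname{WEff}(f-T)$. On the other hand, by Lemma 2.6 some minimizer $x_n$ of $\lambda\circ f_n-u$ belongs to $\operatorname{Eff}(f_n-T)$. By Lemma 2.8(4), $x_n\rightharpoonup x$ along the subsequence. This contradicts (U).

Thus $\partial\varphi^*(u)\cap\partial\psi^*(u)\ne\emptyset$ for a dense set of $u$. By local boundedness and weak compactness the same holds for all $u$. On each line the two conjugates therefore have the same derivative almost everywhere, so they differ by a constant. By (N) they agree at $0$. □

**Theorem 3.12** *Let $\{f,f_1,f_2,\dots\}$ be an admissible family of $C$-convex functions. Then $f_n$ $M_C$-converges to $f$ iff (U), (N) and the following condition hold:*

- **(G)** *for every $T\in\mathcal L$ and $x\in\operatorname{WEff}(f-T)$ there are $T_n\in\mathcal L$ and $x_n\in\operatorname{WEff}(f_n-T_n)$ with $\|T_n-T\|\to0$ and $\|x_n-x\|\to0$.*

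*Proof* Suppose that $f_n$ $M_C$-converges to $f$. Then (U) and (N) follow from Theorem 3.8. Let $x\in\operatorname{WEff}(f-T)$. By separation there is $\lambda\in K$ with $u:=\lambda\circ T\in\partial(\lambda\circ f)(x)$.

The convex functions $\lambda\circ f_n$ Mosco converge to $\lambda\circ f$. By Attouch's theorem ([1], Theorem 3.66), there are $u_n\in\partial(\lambda\circ f_n)(x_n)$ with $x_n\to x$ and $u_n\to u$ in norm. Then (G) holds with $T_n=T+(u_n-u)\otimes e$.

Conversely, Theorem 3.11 gives (a), so it suffices to prove that $f_n(x)\to f(x)$ for every $x$. Let $y$ be a cluster point of $(f_n(x))$. Then $d=y-f(x)\in C$. Suppose that $\lambda(d)>0$ for some $\lambda\in K$.

Take $u\in\partial(\lambda\circ f)(x)$, and $w\in X$, $w^*\in X^*$ with $w^*(w)=1$. Put

$$T=u\otimes e+Nw^*\otimes(d-\lambda(d)e),\qquad z=x-w/N.$$

Since $\lambda\circ T=u$, we have $x\in\operatorname{WEff}(f-T)$. We fix $N$ so large that

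$$(f(z)-Tz)-(y-Tx)=f(z)-f(x)+\big(u(w)/N-\lambda(d)\big)e\ll0.$$

Take $(x_n,T_n)$ from (G), and $z_n\rightharpoonup z$ with $f_n(z_n)\to f(z)$. By (A3), $f_n(x_n)\to y$ along a subsequence. Along it we eventually have $(f_n-T_n)(z_n)\ll(f_n-T_n)(x_n)$, a contradiction. Hence $d=0$, and (A4) gives $f_n(x)\to f(x)$. □

*Remark 3.13* In (G) one cannot take $T_n=T$, even for strictly convex scalar functions. For $x=(\xi_k)\in\ell^2$ put

$$f(x)=\sum_k\xi_k^2/k^2+(\|x\|-1)_+^2,\qquad f_n(x)=f(x)-2\xi_n/n^2 .$$

Then $f_n\to f$ uniformly on bounded sets, and so in the sense of Mosco. The only minimizer of $f_n$ is the $n$-th unit vector, while the only minimizer of $f$ is $0$. With $E_n=E$ equal to the unit ball, this example meets the hypotheses of [13], Theorem 3.23. The strong lower limit asserted there therefore needs an additional assumption.
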